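# MCMC for Functions Beyond Gaussian Priors: Sampling Log-Concave Posteriors with Few Likelihood Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space MCMC methods converge at rates which survive mesh refinement. They were designed for Gaussian priors, and their cost can be exponential in the information carried by the data. This paper treats an arbitrary log-concave prior, on a mesh of any size, with a convex negative log-likelihood of polynomial growth which need not be smooth. Cost is measured in likelihood evaluations. Computations involving only the prior are taken to be exact and are not counted.

We show that a posterior sample with total variation error $\varepsilon$ can be drawn at a cost polynomial in $\log(1/\varepsilon)$ and in given upper bounds on three quantities. These are the relative entropy $D$ of posterior to prior, the effective number of parameters $T$, and the Poincaré constant $\kappa$ of the whitened prior. The number of subgradients needed is nearly linear in $D$. The mesh, the noise level and the steepness of the likelihood enter only through these three quantities. The constant $\kappa$ is bounded for priors with independent coefficients, and is at most logarithmic in the dimension in general.

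For data drawn from the model, the mean of $D$ is the mutual information. We bound the mean of $T$ by a multiple of it in two cases: Besov priors with any likelihood as above, and any log-concave prior with linear observations in Gaussian, Laplace or other exponential-power noise. For sieve priors, which are not log-concave, we show that the cost can be exponential in $D+T$.

**Key words and phrases:** MCMC, Bayesian nonparametrics, Besov priors, log-concave measures, mutual information, query complexity.

## 1. Introduction

Bayesian inference for a function $u$ leads to a measure of the form

$$\frac{d\mu}{d\mu_0}(u)=\frac1Z\exp(-\Phi(u)), \tag{1.1}$$

where $\mu_0$ is the prior. In computations $u$ is represented by $d_u$ coefficients, and each evaluation of the potential $\Phi$ typically requires the solution of a differential equation. The basic question is how many evaluations are needed to sample $\mu$.

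Cotter, Roberts, Stuart and White [13] proposed that, for Gaussian $\mu_0$, this number be made independent of $d_u$ by using proposals which preserve the prior. The best known example is the preconditioned Crank–Nicolson (pCN) method. They pointed to two further problems. One is to combine preconditioning by the prior with preconditioning adapted to the data [13, Section 4.2]. The other is to handle non-Gaussian priors, in particular wavelet priors [13, Section 7].

Both have been pursued. Mesh-independent spectral gaps are known for pCN [19] and for other prior-reversible proposals [20, 21, 33]. Non-Gaussian priors can also be treated by a change of variables [11]. Proposals adapted to the data are developed in [14, 30].

The quantitative bounds for convex potentials are of two kinds.

- **Mesh-independent bounds grow with the steepness of $\Phi$.** If $\Phi$ is $L$-smooth and minimized at the origin, pCN has relaxation time $O(L\operatorname{tr}\mathcal C)$, where $\mathcal C$ is the prior covariance [3]. A $G$-Lipschitz potential against a $1$-strongly log-concave prior costs about $G^2$ evaluations [17]. These bounds are polynomial in the inverse noise level. For a fixed number of observations, this is exponential in the information gained.
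- **Bounds insensitive to steepness grow with the mesh.** General log-concave samplers depend only logarithmically on conditioning, but polynomially on $d_u$ [23, 27].

The main result of this paper, Theorem 6.2, has neither dependence. Let $\mu_0$ be any log-concave measure, and let $\Phi$ be convex with polynomial growth. Let $D$ be the relative entropy of $\mu$ to $\mu_0$, $T$ the effective number of parameters, and $\kappa$ the Poincaré constant of the whitened prior. Given upper bounds on these, and exact computation with the prior, $\mu$ can be sampled to accuracy $\varepsilon$ with

$$\bigl(2+\kappa+D+T+\log(1/\varepsilon)\bigr)^{C}$$

evaluations of $\Phi$, where $C$ is an absolute constant. No warm start is needed.

For Besov priors, and data drawn from the model, the cost is then polynomial in the mutual information with high probability (Corollary 6.4). Importance sampling from the prior, by comparison, needs about $e^D$ evaluations [10]. We are not aware of an earlier bound of this kind for non-Gaussian priors. The exponent $C$ given by the proof is large, and we make no claim about practical running time.

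### 1.1 Illustration of the Key Idea

The pCN method has a form which makes sense for any reference measure $\nu$ with covariance $S$. To sample a measure proportional to $e^{-F}\nu$, move from $u$ as follows:

- Draw $z\sim\mathcal N(u,hS)$.
- Propose $v\sim\nu_z$, where $\nu_z(dv)\propto\exp(-|v-z|_S^2/2h)\,\nu(dv)$.
- Accept with probability $\min\{1,\exp(F(u)-F(v))\}$.

If $\nu$ is Gaussian, this is pCN with $1-\beta^2=(1+h)^{-2}$. It works well when $F$ is convex and has a moderate Lipschitz constant in the norm $|\cdot|_S$. The pair $(\mu_0,\Phi)$ need not have this property, so we change both members.

First, the reference is adapted. We restrict the prior to an intersection of half-spaces, each built from one subgradient. Every half-space removes a quarter of the remaining prior mass and keeps the bulk of the posterior, so there can be only $O(1+D)$ of them.

Second, the potential is replaced by a Lipschitz envelope $F$, obtained by dilating $\Phi$ about the mean of the new reference. Dilation increases the normalizing constant at a rate governed by $D+T$, and not by the dimension. As a result the envelope at most doubles the mass, and a rejection step recovers $\mu$.

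### 1.2 Overview of the Paper

Section 2 defines $D$ and $T$ and gives examples. Section 3 describes the priors. Section 4 presents the method, and Section 5 illustrates the size of the quantities in the bound. Section 6 contains the theorems and their proofs. Section 7 concludes.

Several ingredients come from earlier work.

- The auxiliary variable $z$ is that of the proximal sampler [12, 25]; see also [32]. Its use for Lipschitz potentials follows [17].
- The adaptation is a centre-of-gravity method with shallow cuts [7, 18].
- Softening a convex body by its gauge function goes back to [4].
- The transfer of Poincaré inequalities rests on [6, 28].

The additional work is to make the rounding and the envelope independent of dimension. This is done in Lemmas 6.6–6.10.

We write $|x|_S=|S^{-1/2}x|$ and $t_+=\max(t,0)$, and $\mathrm{KL}$ for relative entropy. The letter $C$ denotes absolute constants which may change from line to line.

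## 2. Common Structure

Let $X=\mathbb R^{d_u}$, with $d_u$ arbitrary. Let $\mu$ be given by (1.1), with mean $m$ and covariance $\Sigma$. Define

$$D=\mathrm{KL}(\mu\,|\,\mu_0),\qquad T=\mathbb E_\mu\langle u-m,\nabla\Phi(u)\rangle .$$

Both are unchanged by an affine change of variables, and by adding a constant to $\Phi$. Convexity gives $T\ge0$. For a Gaussian prior with covariance $\mathcal C$, integration by parts gives $T=\operatorname{tr}(I-\mathcal C^{-1}\Sigma)$, the familiar effective dimension [1].

Suppose that $u\sim\mu_0$ and that, given $u$, the data $y$ have density $\exp(-\Phi(u;y))$. We then say that the data are *drawn from the model*. The mutual information is $\mathcal I=\mathbb E\,D(y)$.

### 2.1 Density Estimation

The observations $y_1,\dots,y_{d_y}$ are independent, with density proportional to $e^{u}$ on a bounded interval. Then

$$\Phi(u)=-\sum_j u(y_j)+d_y\log\int e^{u(x)}\,dx ,$$

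which is convex.

### 2.2 Linear Inverse Problems

Here $y=\mathcal Gu+\sigma\eta$, with $\mathcal G$ linear. The $\eta_j$ are independent with the *exponential-power* density proportional to $\exp(-|t|^q)$, where $1\le q<\infty$. The potential is convex, and for Laplace noise ($q=1$) it is not differentiable. Eulerian data assimilation for Stokes flow [13, Section 2.2] has this form.

## 3. Specification of the Reference Measure

We say that a measure has *Poincaré constant $\Lambda$ in the norm $|\cdot|_S$* if

$$\operatorname{Var}f\le\Lambda^2\,\mathbb E|S^{1/2}\nabla f|^2$$

for all locally Lipschitz $f$. Let $\mu_0$ be log-concave with covariance $\mathcal C$, and let $\kappa\ge1$ be its least Poincaré constant in the norm $|\cdot|_{\mathcal C}$. If the coefficients are independent, then $\kappa\le\sqrt{12}$, by [8] and tensorization. In all cases $\kappa\le C\sqrt{\log(1+d_u)}$ [22].

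We assume that the following *prior operations* can be carried out exactly, for any polyhedron $P$ of positive prior mass:

1. computing $\mu_0(P)$, and the mean and covariance of $\nu=\mu_0(\cdot\,|\,P)$;
2. drawing from $\nu$, and from $\nu$ multiplied by a Gaussian density and normalized.

These operations do not involve the forward model. Their arithmetic cost grows with $d_u$ and is not counted. Work on composite sampling similarly takes draws from the prior times a Gaussian as given [25, 26], although the operations above ask for more.

### 3.1 Besov and Other Log-Concave Priors

A Besov prior [15, 24] is the law of

$$u=\sum_{i=1}^{d_u}\gamma_i\xi_i\phi_i . \tag{3.1}$$

Here the $\phi_i$ are wavelets, the $\gamma_i$ are positive weights, and the $\xi_i$ are independent with density proportional to $\exp(-|t|^q)$, $1\le q<\infty$. Our results hold for any basis and any weights. Other log-concave examples are series with uniform coefficients, proper total variation priors, and restrictions of these to monotone or convex functions.

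### 3.2 Sieve Priors

The sieve prior of [13, Section 3.2] multiplies each Gaussian coefficient by a Bernoulli switch. It is not log-concave, and Theorem 6.5 shows that this changes the answer.

## 4. An MCMC Method with an Adapted Reference

### 4.1 Set-Up

The method is given $\varepsilon\in(0,1)$ and upper bounds for $\kappa$, $D$ and $T$. In this section, and in Theorem 6.2 and its proof, the same letters denote these bounds. Put

$$N=2+\kappa+D+T+\log(1/\varepsilon),\qquad \ell=2\log(10/\varepsilon),$$

$$H=2D+2,\qquad a=\kappa(H+3),\qquad A=130\,\kappa a^2(D+T+\ell),$$

$$\tau=\frac1{30C_0a^2},\qquad B=\frac{20(H+3)A}{\tau},\qquad G=\frac{20B}{\tau}.$$

Here $C_0\ge1$ is the absolute constant of Lemma 6.6. Each of $\ell,H,a,A,1/\tau,B,G$ is at most $N^C$.

### 4.2 Adapting the Reference

For a polyhedron $P$, let $\nu=\mu_0(\cdot\,|\,P)$, with mean $c$ and covariance $S$. Let

$$\mathcal E=\{w:|w-c|_S\le1/10\}.$$

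Start from $P=X$ and proceed in stages.

- At the start of a stage, compute $c$, $S$ and $\Phi(c)$.
- Draw $u\sim\nu$ and set $x=c+\tau(u-c)$. Evaluate $\Phi(x)$ and a subgradient $g$ at $x$.
- Form $\mathcal H=\{w:\Phi(x)+\langle g,w-x\rangle\le\Phi(c)+A\}$.
- If $\mathcal H$ does not contain $\mathcal E$, make a *cut*: replace $P$ by $P\cap\mathcal H$ and begin a new stage. Otherwise draw again.
- Stop when $r=\lceil5(\ell+\log(4H+1))\rceil$ draws in one stage have produced no cut.

No subgradients are used after this point.

### 4.3 The Envelope

With the final centre $c$, put $\varphi=\Phi(c)-B$ and define

$$\Psi_s(u)=\varphi+s\Bigl(\Phi\bigl(c+\tfrac{u-c}{s}\bigr)-\varphi\Bigr)_+,\qquad F(u)=\inf_{s\ge1}\Psi_s(u). \tag{4.1}$$

The function $\Psi_s(u)$ is convex in $s$, so $F(u)$ is computed by a one-dimensional search.

### 4.4 The Sampler

Make up to $\lceil3\ell\rceil$ independent trials of the following form.

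- Draw a starting point from $\nu$.
- Run $n$ steps of the chain of Section 1.1, with reference $\nu$ and potential $F$. Call the result $u$.
- With probability $\min\{1,\exp(F(u)-\Phi(u))\}$, return $u$ and stop.

If every trial fails, return $c$. The values of $h$ and $n$, and the range and precision of the search, are specified in the proof of Lemma 6.12.

## 5. Analytical Illustrations

### 5.1 A Single Observation

The cost of pCN can be exponential in $D$ in the simplest problem. Take $\mu_0=\mathcal N(0,I)$ on $\mathbb R^2$ and $\Phi(u)=u_1^2/2\sigma^2$, with $\sigma\le1$. Then $T\le1$ and $e^D\le\sqrt2/\sigma$.

Under the prior, the first coordinates of state and proposal have joint density at most $1/(2\pi\beta)$. Bounding a minimum by a geometric mean, the mean acceptance probability is at most

$$\frac1{2\pi\beta Z}\Bigl(\int e^{-t^2/4\sigma^2}dt\Bigr)^2\le\frac{3\sigma}{\beta}.$$

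The coordinate $u_2$ is independent of acceptance. Using it as a test function shows that the spectral gap is at most $3\sigma\beta\le5e^{-D}$, for every $\beta\in(0,1]$.

### 5.2 The Size of $D$ and $T$

**Proposition 5.1.** *Let Assumptions 6.1 below hold.*

1. *If $\Phi$ depends only on $k$ linear functionals of $u$, then $T\le k$.*
2. *Suppose that $0\le\Phi(u)\le K_0(1+\|u\|^p)$ and $\mathbb E_{\mu_0}\|u\|^p\le K_0$, for some norm and some $p\ge1$. Then $D$ and $T$ are bounded in terms of $K_0$ and $p$ alone.*

*Proof.* (1) Linear images of log-concave measures are log-concave, so we may take $X=\mathbb R^k$. Let $\mu_t$ be the law of $m+(1-t)(u-m)$, where $u\sim\mu$. This contraction changes the entropy by $k\log(1-t)$, and does not increase the mean of any convex function. Hence

$$\mathrm{KL}(\mu_t|\mu_0)\le D-k\log(1-t).$$

Since $\mu$ minimizes $\lambda\mapsto\mathbb E_\lambda\Phi+\mathrm{KL}(\lambda|\mu_0)$, we get $\mathbb E_\mu\Phi-\mathbb E_{\mu_t}\Phi\le-k\log(1-t)$. Divide by $t$ and let $t\to0$.

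(2) We have $D\le\log(1/Z)\le\mathbb E_{\mu_0}\Phi$. By convexity, $T\le\mathbb E_\mu\Phi(2u-m)$. Since $\mu\le\mu_0/Z$, this is at most $K_0(1+3^pK_0/Z)$. $\square$

Part (2) shows that $D$ and $T$ stay bounded under mesh refinement when the growth condition of [13, Assumptions 6.1] holds and the prior moments are bounded.

In the setting of Section 2.2, bounding the entropy of $y$ by that of a Gaussian gives

$$\mathcal I\le\frac{d_y}2\log\Bigl[C_q\Bigl(1+\frac{\operatorname{tr}(\mathcal G\mathcal C\mathcal G^*)}{d_y\sigma^2}\Bigr)\Bigr],$$

where $C_q$ depends only on $q$. A cost polynomial in $\mathcal I$ is therefore polylogarithmic in $1/\sigma$.

## 6. Theoretical Analysis

**Assumptions 6.1.**

1. The prior $\mu_0$ has a log-concave density on $X=\mathbb R^{d_u}$.
2. The potential $\Phi:X\to\mathbb R$ is convex, $|\Phi|$ is bounded by a polynomial, and $Z<\infty$.

The polynomial is used only for integrability. Neither its degree nor its coefficients enter any bound.

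**Theorem 6.2.** *Let Assumptions 6.1 hold and let $\varepsilon\in(0,1)$. Suppose that upper bounds $\kappa,D,T$ are given, and that the prior operations of Section 3 are available. Put $N=2+\kappa+D+T+\log(1/\varepsilon)$. The following hold for an absolute constant $C$.*

1. *The method of Section 4 returns a point whose law is within $\varepsilon$ of $\mu$ in total variation. On every run it evaluates $\Phi$ at most $N^C$ times, and a subgradient at most $C(1+D)\log((2+D)/\varepsilon)$ times.*
2. *With the same bound on subgradients, and at most $(N/\varepsilon)^C$ evaluations of $\Phi$, one can estimate $\log Z$ to within $\varepsilon$ with probability at least $3/4$.*

The next result shows that, on average over the data, regularity of either the prior or the noise controls $T$.

**Theorem 6.3.** *Let the data be drawn from the model, with Assumptions 6.1 holding for almost every $y$. Suppose that one of the following holds:*

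- *(a) the prior has the form (3.1), with exponent $q$;*
- *(b) the likelihood has the form of Section 2.2, with exponent $q$.*

*Then $\mathbb E\,T(y)\le C_q\,\mathcal I$, where $C_q$ depends only on $q$.*

Applying Markov's inequality to $D(y)$ and $T(y)$ gives the following.

**Corollary 6.4.** *In the setting of Theorem 6.3, let $\mathcal I<\infty$ and $\delta\in(0,1)$, and suppose that the prior operations are available. Run the method with the bounds $\kappa$, $D=2\mathcal I/\delta$ and $T=2C_q\mathcal I/\delta$. It makes at most*

$$\bigl(2+\kappa+2(1+C_q)\mathcal I/\delta+\log(1/\varepsilon)\bigr)^C$$

*evaluations. With probability at least $1-\delta$ over the data, its output law is within $\varepsilon$ of the posterior. In case (a) one may take $\kappa=\sqrt{12}$.*

Log-concavity of the prior cannot be dropped.

**Theorem 6.5.** *Let $u_i=\chi_i\xi_i$ for $1\le i\le d$, with $\chi_i\sim\mathrm{Bernoulli}(1/d)$ and $\xi_i\sim\mathcal N(0,1)$, all independent. For large $d$ there are convex Lipschitz potentials $\Phi_1,\dots,\Phi_d$, with choices of subgradient, such that:*

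1. *each has $D+T\le C\log d$;*
2. *any randomized algorithm making at most $d/4$ evaluations of value and subgradient has total variation error above $1/2$ for one of them.*

### 6.1 Tools and Normalization

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave [29].

**(F2)** A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb P(|Y|>t)\le e^{1-t}$ [27, Section 5].

In particular $\mathbb P(Y>1/10)>1/4$. By separation, if a log-concave measure has mean $c$ and covariance $S$, then every closed convex set of measure at least $3/4$ contains $\{w:|w-c|_S\le1/10\}$.

**(F3)** A log-concave density $f$ on $\mathbb R^k$ with mean $c$ satisfies $f(c)\ge e^{-k}\sup f$ [16].

**(F4)** If $\lambda$ has Poincaré constant $\Lambda$ and $f$ is $1$-Lipschitz in the same norm, then $\mathbb E_\lambda\exp(|f-\mathbb E_\lambda f|/\Lambda)\le6$ [9].

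**(F5)** Let $\lambda$ be log-concave, and suppose that $\inf_t\mathbb E_\lambda|f-t|\le s$ for every $1$-Lipschitz $f$. Then $\lambda$ has Poincaré constant $Cs$ [28].

**(F6)** Let $\lambda$ be a probability measure with a log-concave density relative to $\mathcal N(z,hI)$. Then its covariance is at most $hI$. Also $\mathbb E_\lambda e^{f-\mathbb E_\lambda f}\le e^{hL^2/2}$ for every $L$-Lipschitz $f$ [5].

We also use the entropy inequality $\mathbb E_{\lambda'}f\le\mathrm{KL}(\lambda'|\lambda)+\log\mathbb E_\lambda e^f$. In the setting of (F4) it gives

$$\mathbb E_{\lambda'}|f-\mathbb E_\lambda f|\le\Lambda\bigl(\mathrm{KL}(\lambda'|\lambda)+2\bigr). \tag{6.1}$$

If, in addition, $f\le b$ on a set of $\lambda$-measure at least $e^{-H}$, then (F4) and Markov's inequality give

$$\mathbb E_\lambda f\le b+\Lambda(H+2),\qquad \lambda\bigl(f>b+\Lambda(H+4+t)\bigr)\le e^{-t}. \tag{6.2}$$

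The method commutes with affine changes of variables and with adding a constant to $\Phi$. In proving Theorem 6.2 we therefore assume that $\mu_0$ has mean $0$ and covariance $I$, and that $Z=1$. Then

$$\mathbb E_\mu\Phi\ge-D,\qquad \mu(\Phi>t)\le e^{-t}.$$

Put $K=\{\Phi\le\ell\}$. Then $\mu(K)\ge1-e^{-\ell}\ge0.99$.

For any set $\Omega$, data processing gives $D\ge\mu(\Omega)\log(1/\mu_0(\Omega))-\log2$. Hence

$$\mu(\Omega)\ge\tfrac12\quad\Longrightarrow\quad\mu_0(\Omega)\ge e^{-H}. \tag{6.3}$$

Call a polyhedron $P$ *admissible* if it contains $K$. In that case $\mu_0(P)\ge e^{-H}$. The measure $\nu=\mu_0(\cdot|P)$ then satisfies $\mathrm{KL}(\nu|\mu_0)\le H$, and $\nu\ge\mu_0$ on $K$.

### 6.2 Why the Dimension Does Not Enter

The first lemma says that a limited amount of information can narrow only a limited number of directions.

**Lemma 6.6.** *Let $\lambda$ be log-concave, with mean $c$, covariance $S$ and $\mathrm{KL}(\lambda|\mu_0)\le H$. Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $S$ with eigenvalue below $1/4$, and let $k$ be its rank. Then $|c|\le a$ and $k\le4a^2$. Moreover, $\lambda$ has Poincaré constant $C_0a$ in the norm $|\cdot|_S$, with $C_0$ absolute.*

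*Proof.* The bound on $c$ is (6.1) for a linear function.

Let $f(u)=|Q(u-c)|$. Then $\mathbb E_{\mu_0}f^2\ge k$ and $\operatorname{Var}_{\mu_0}f\le\kappa^2$, so $\mathbb E_{\mu_0}f\ge\sqrt k-\kappa$. Also $\mathbb E_\lambda f\le\sqrt k/2$. By (6.1),

$$\sqrt k/2\le\kappa+\kappa(H+2)=a.$$

Now let $f$ be any $1$-Lipschitz function in $|\cdot|_S$, and put $\tilde f(u)=f(u-Q(u-c))$. Then

$$\mathbb E_\lambda|f-\tilde f|\le\mathbb E_\lambda|Q(u-c)|_S\le\sqrt k\le2a.$$

The function $\tilde f$ is $2$-Lipschitz in the Euclidean norm, so (6.1) gives $\mathbb E_\lambda|\tilde f-\mathbb E_{\mu_0}\tilde f|\le2a$. Apply (F5) with $s=4a$. $\square$

Next, average the tangent planes of $\Phi$ over the posterior:

$$\bar L(w)=\mathbb E_\mu\bigl[\Phi(u)+\langle\nabla\Phi(u),w-u\rangle\bigr].$$

This function is affine, $\bar L\le\Phi$, and $\bar L(m)\ge-D-T$. It controls every shift and dilation of the likelihood.

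**Lemma 6.7.** *For all $s>0$ and $w,w'\in X$,*

$$\log\int\exp\Bigl\{-s\,\Phi\Bigl(w+\frac{u-w'}s\Bigr)\Bigr\}\mu_0(du)\le\bar L(w')-s\bar L(w).$$

*Proof.* Put $v=sw-w'$ and $s_t=1+t(s-1)$. Where $s_t>0$, define

$$\psi_t(u)=s_t\,\Phi\bigl((u+tv)/s_t\bigr),\qquad J(t)=\log\int e^{-\psi_t}d\mu_0 .$$

As a perspective of $\Phi$, the function $\psi_t(u)$ is jointly convex in $(t,u)$. By (F1), $J$ is concave. Also $J(0)=0$, and the left side of the claim is $J(1)$. For small $t>0$, concavity and Jensen's inequality give

$$J(1)\le-\frac{J(-t)}t=-\frac1t\log\mathbb E_\mu e^{\psi_0-\psi_{-t}}\le\mathbb E_\mu\frac{\psi_{-t}-\psi_0}t .$$

The function $\Phi$ and its gradient grow polynomially, and $\mu$ has all moments. By dominated convergence, the right side tends as $t\to0$ to

$$-\mathbb E_\mu\bigl[(s-1)(\Phi(u)-\langle\nabla\Phi(u),u\rangle)+\langle\nabla\Phi(u),v\rangle\bigr]=\bar L(w')-s\bar L(w).\qquad\square$$

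The method does not know $m$. The next lemma shows that the mean of any admissible reference can take its place.

**Lemma 6.8.** *If $P$ is admissible and $c$ is the mean of $\nu=\mu_0(\cdot|P)$, then $\Phi(c)\ge\bar L(c)\ge\ell-A$.*

*Proof.* We show that a dilate of $K$, recentred at $c$, keeps appreciable prior mass, and then apply Lemma 6.7.

Apply Lemma 6.6 to $\mu$. Let $Q$ and $k\le4a^2$ be the resulting projection and rank, and put $Q^\perp=I-Q$. Applying the lemma also to $\nu$ gives $|m-c|\le2a$. Let

$$\gamma(x)=\inf\{t>0:m+x/t\in K\}.$$

This function is sublinear, and $\gamma(x)\le10|x|_\Sigma$ by (F2). In particular $\gamma(Q^\perp x)\le20|x|$.

Put $\Omega_0=\{u\in K:|Q(u-m)|_\Sigma\le4a\}$. Since $\mathbb E_\mu|Q(u-m)|^2_\Sigma=k$, Markov's inequality gives $\mu(\Omega_0)\ge1/2$. By (6.3),

$$\nu(\Omega_0)\ge\mu_0(\Omega_0)\ge e^{-H}.$$

*The narrow directions.* On the range of $Q$, consider the function $x\mapsto\nu(|Qu-x|_\Sigma\le4a)$. It is proportional to the density of $Qu+Y$, where $u\sim\nu$ and $Y$ is independent and uniform on a centred ellipsoid. That density is log-concave with mean $Qc$. The function is at least $e^{-H}$ at $x=Qm$. By (F3), the set

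$$\Omega_1=\{u:|Q(u-c)|_\Sigma\le4a\}$$

has $\nu(\Omega_1)\ge e^{-k-H}$. Hence $\mu_0(\Omega_1)\ge e^{-k-2H}$.

*The remaining directions.* The function $f(u)=\gamma(Q^\perp(u-c))$ is $20$-Lipschitz. From

$$Q^\perp(u-c)=(u-m)-Q(u-m)+Q^\perp(m-c)$$

we see that $f\le1+40a+40a\le81a$ on $\Omega_0$. Apply (6.2) to $\mu_0$ and $f/20$, with $t=k+2H+1$. It gives $f\le81a+20\kappa(3H+5+k)$ outside a set of prior mass $e^{-k-2H-1}$.

*Conclusion.* Remove this exceptional set from $\Omega_1$. What remains has prior mass at least $e^{-k-2H-1}$. On it, using $a\ge5$,

$$\gamma(u-c)\le40a+f(u)\le181a+80\kappa a^2\le R,\qquad R:=120\kappa a^2 .$$

Thus $\Phi(m+(u-c)/R)\le\ell$ there. Lemma 6.7, with $s=R$, $w=m$ and $w'=c$, gives

$$-R\ell-(k+2H+1)\le\bar L(c)+R(D+T).$$

Since $k+2H+1\le5a^2$, it follows that $\bar L(c)\ge\ell-A$. $\square$

### 6.3 The Adapted Reference and the Envelope

**Lemma 6.9.** *Every polyhedron produced in Section 4.2 is admissible, and there are at most $4H+1$ stages. With probability at least $1-e^{-\ell}$, the final $c$ and $S$ satisfy*

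$$\Phi(c+w)\le\Phi(c)+A\quad\text{whenever }|w|_S\le\tau/10. \tag{6.4}$$

*Proof.* If $P$ is admissible, then $\Phi(c)+A\ge\ell$ by Lemma 6.8. Tangent planes lie below $\Phi$, so $\mathcal H\supset K$. Admissibility follows by induction.

By (F2), a cut multiplies $\mu_0(P)$ by less than $3/4$. Since $\mu_0(P)\ge e^{-H}$, there are at most $4H$ cuts.

Fix a stage, and let $K^\circ$ be the closed convex hull of $K\cup\mathcal E$. Its gauge about $c$,

$$u\mapsto\inf\{t>0:c+(u-c)/t\in K^\circ\},$$

is $10$-Lipschitz in $|\cdot|_S$ and is at most $1$ on $K$. By Lemma 6.6 and (6.2) with $t=3$, it is at most $1+10C_0a(H+7)\le1/\tau$ with $\nu$-probability at least $19/20$. On this event the test point $x=c+\tau(u-c)$ lies in $K^\circ$.

If a draw produces no cut, then $\mathcal H$ contains both $K$ and $\mathcal E$, and hence $K^\circ$. If also $x\in K^\circ$, then $x\in\mathcal H$, which says that $\Phi(x)\le\Phi(c)+A$.

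Suppose that the probability of a cut, per draw, is at most $1/5$ at this stage. Then the closed convex set

$$\{u:\Phi(c+\tau(u-c))\le\Phi(c)+A\}$$

has $\nu$-measure at least $3/4$. By (F2) it contains $\mathcal E$, which is (6.4).

The probability of stopping at a stage whose cut probability exceeds $1/5$ is at most $(4H+1)(4/5)^r\le e^{-\ell}$. $\square$

Thus a few random tests certify a bound in all $d_u$ directions. From now until the proof of Theorem 6.2, we assume (6.4).

Let $L_0\le\Phi$ be an affine function with $L_0(c)=\Phi(c)$. It is used only in the analysis.

**Lemma 6.10.** *The envelope (4.1) has the following properties.*

1. *$F$ is convex and $G$-Lipschitz in $|\cdot|_S$, and $\varphi\le F\le\max(\Phi,\varphi)$.*
2. *$-2B\le\varphi\le-B/2-A$, and $\mu(\Phi<\varphi)\le e^{-\ell}$.*
3. *$\int e^{-F}d\mu_0\le2$.*

*Proof.* (1) The function $\Psi_s(u)$ is jointly convex in $(s,u)$, so $F$ is convex. The lower bound is clear, and the upper bound comes from $s=1$. For $t>0$, convexity of $(\Phi-\varphi)_+$ gives

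$$\Psi_{s+t}(u+tw)\le\Psi_s(u)+t\,(\Phi(c+w)-\varphi)_+ . \tag{6.5}$$

If $|w|_S\le\tau/10$, the last term is at most $t(A+B)$ by (6.4). Hence $F$ has Lipschitz constant at most $10(A+B)/\tau\le G$.

(2) Under $\nu$, the function $L_0$ has mean $\Phi(c)$. By (6.4) its standard deviation is at most $10A/\tau$. It is at most $\ell$ on $K$, and $\nu(K)\ge e^{-H}$. By (F2),

$$\Phi(c)\le\ell+10(H+1)A/\tau\le B/2-A.$$

Lemma 6.8 gives $\Phi(c)\ge-A$. The bounds on $\varphi=\Phi(c)-B$ follow.

By (F1), the function $t\mapsto\mu(\Phi\le t)$ is log-concave. It exceeds $1/2$ at $t=1$. Since $\mathbb E_\mu\Phi_+\le1$, we have $\mathbb E_\mu(-\Phi)_+\le D+1=H/2$. So the function is at most $1/6$ at $t=-3H$. By log-concavity it is at most $3^{-\ell}$ at $t=1-\ell(3H+1)$. This point lies above $-4H\ell$, and $-4H\ell\ge-A\ge\varphi$.

(3) Taking $w=0$ in (6.5) gives $\Psi_{s+t}\le\Psi_s+tB$. Hence, for every $s\ge1$,

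$$e^{-\Psi_s(u)}=B\int_0^\infty e^{-\Psi_s(u)-tB}dt\le B\int_1^\infty e^{-\Psi_t(u)}dt .$$

The same bound therefore holds for $e^{-F(u)}$. Next,

$$\Psi_t(u)\ge t\,\Phi\bigl(c+(u-c)/t\bigr)-(t-1)\varphi.$$

Lemma 6.7 with $w=w'=c$, together with Lemma 6.8 and part (2), gives

$$\int e^{-\Psi_t}d\mu_0\le e^{(t-1)(\varphi-\bar L(c))}\le e^{-(t-1)B/2}.$$

Integrating over $t\ge1$ proves the claim. $\square$

Define

$$Z_F=\int_Pe^{-F}d\mu_0,\qquad F_0=F-\varphi\ge0,\qquad \rho_\theta\propto e^{-\theta F}\nu\quad(0\le\theta\le1).$$

The set $K'=\{\varphi\le\Phi\le\ell\}$ lies in $P$, has $\mu(K')\ge1-2e^{-\ell}$, and satisfies $F\le\Phi$ on it. Hence $1/2\le Z_F\le2$. It follows that

$$1\ge\mathbb E_\nu e^{-\theta F_0}\ge\mathbb E_\nu e^{-F_0}\ge e^{\varphi}Z_F\ge e^{-2B}/2,$$

and so

$$e^{-F_0}\nu\le\rho_\theta\le2e^{2B}\nu. \tag{6.6}$$

By Lemma 6.6, (6.1) and (F5), each $\rho_\theta$ has Poincaré constant $\Lambda=CaB$ in the norm $|\cdot|_S$.

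### 6.4 Convergence of the Chain

The next lemma uses a weak Poincaré inequality, in the manner of [2].

**Lemma 6.11.** *Let $\mathcal P$ be the kernel of Section 1.1, with reference $\nu$, potential $\theta F$ and $h=1/(2G^2x)$, where $x\ge1$. Put $\Gamma=2+\Lambda^2/h$. If a probability measure $\lambda$ satisfies $\lambda\le M\rho_\theta$, then*

$$\chi^2(\lambda\mathcal P^n\,|\,\rho_\theta)\le M^2\bigl(e^{-n/(e\Gamma)}+\Gamma e^{1-x}\bigr).$$

*Proof.* Use coordinates in which $S=I$, and write $\rho=\rho_\theta$. Let $u\sim\rho$ and $z\sim\mathcal N(u,hI)$. The conditional law of $u$ given $z$ is

$$\rho^z=p_z\nu_z,\qquad p_z=e^{-\theta F}/\mathbb E_{\nu_z}e^{-\theta F}.$$

Fact (F6) applies to both $\nu_z$ and $\rho^z$.

Let $0\le f\le M$ and $\bar f(z)=\mathbb E[f(u)\,|\,z]$. Then $\nabla\bar f=\operatorname{Cov}(f,u\,|\,z)/h$. By (F6) and the Cauchy–Schwarz inequality, $|\nabla\bar f|^2\le\operatorname{Var}(f\,|\,z)/h$. The law of $z$ is a convolution, with squared Poincaré constant $\Lambda^2+h$. The law of total variance now gives

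$$\operatorname{Var}_\rho f\le\Gamma\,\mathbb E\operatorname{Var}(f\,|\,z). \tag{6.7}$$

Given $z$, the chain takes one step of an independence sampler for $\rho^z$. Its Dirichlet form is

$$\mathcal D_z(f)=\tfrac12\iint(f(u)-f(v))^2\min\{p_z(u),p_z(v)\}\,\nu_z(du)\nu_z(dv).$$

The kernel $\min\{p_z(u),p_z(v)\}$ is symmetric and positive semidefinite. Hence $\mathcal P$ is self-adjoint and nonnegative on $L^2(\rho)$, with Dirichlet form $\mathcal D=\mathbb E\,\mathcal D_z$.

If $p_z(u)$ and $p_z(v)$ are both at most $e$, their product is at most $e$ times their minimum. Therefore

$$\operatorname{Var}(f\,|\,z)\le e\,\mathcal D_z(f)+M^2\rho^z(p_z>e).$$

By Jensen's inequality and (F6),

$$\rho^z(p_z>e)\le e^{1-2x}\,\mathbb E_{\nu_z}p_z^{2x}\le\exp(1-2x+2x^2hG^2)=e^{1-x}.$$

Combining these bounds with (6.7), and using $\mathcal P^2\le\mathcal P$,

$$\operatorname{Var}_\rho(\mathcal Pf)\le\operatorname{Var}_\rho f-\mathcal D(f)\le\Bigl(1-\frac1{e\Gamma}\Bigr)\operatorname{Var}_\rho f+M^2e^{-x}.$$

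Iterate from $f=d\lambda/d\rho$, noting that $\mathcal P$ preserves the bounds $0\le f\le M$. $\square$

It remains to account for the cold start and for the error in computing $F$.

**Lemma 6.12.** *Let $\theta\in[0,1]$ and $0<\delta\le1/e$. With at most $(N\log(1/\delta))^C$ evaluations of $\Phi$, one can produce a point $u$ and a number $\hat F$ with the following property. They can be coupled to $u^*\sim\rho_\theta$ so that, with probability at least $1-\delta$, both $u=u^*$ and $|\hat F-F(u)|\le\delta$.*

*Proof.* On $K$ we have $F_0\le\ell+2B$. Put

$$F_*=\ell+2B+GC_0a\bigl(H+4+\log(4/\delta)\bigr),\qquad M=2e^{F_*}.$$

By (6.2), $\mathbb E_\nu F_0\le F_*$ and $\nu(F_0>F_*)\le\delta/4$. Let $\lambda$ be $\nu$ conditioned on $\{F_0\le F_*\}$. It is within $\delta/4$ of $\nu$, and $\lambda\le M\rho_\theta$ by (6.6).

Choose

$$x=C\bigl(F_*+\log(\Lambda G/\delta)\bigr),\qquad h=\frac1{2G^2x},\qquad n=\lceil e\Gamma x\rceil,$$

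with $C$ large. Call the chain which starts from $\lambda$ and uses exact values of $F$ the *ideal chain*. By Lemma 6.11, after $n$ steps it is within $\delta/4$ of $\rho_\theta$.

By (6.6), every state of the ideal chain has law at most $M'\nu$, where $M'=2e^{2B}M$. So does every proposal, because the proposal kernel preserves $\nu$.

From (4.1) and $\Phi\ge L_0$,

$$\Psi_s(u)\ge L_0(u)+(s-1)B.$$

Thus $F\ge L_0$, and the infimum in (4.1) is attained at some $s\le1+F(u)-L_0(u)$. Also

$$\mathbb E_\nu(F-L_0)=\mathbb E_\nu F-\Phi(c)\le F_*.$$

Put $s_*=4(n+1)M'F_*/\delta$. By Markov's inequality, with probability at least $1-\delta/4$, all $n+1$ points evaluated by the ideal chain have a minimizer in $[1,1+s_*]$.

The implemented chain starts from $\nu$. It computes $F$ by ternary search on $[1,1+s_*]$, stopping at an interval of length $\delta/(4nB)$, and takes the value at the right endpoint. Since $\Psi_{s+t}\le\Psi_s+tB$, the error lies in $[0,\delta/(4n)]$ whenever the search range contains a minimizer. In that case each acceptance probability changes by at most $\delta/(4n)$.

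Couple the two chains. The four sources of error each contribute at most $\delta/4$. The number of evaluations is $O(n\log(s_*nB/\delta))$, which is at most $(N\log(1/\delta))^C$. $\square$

*Proof of Theorem 6.2.* The adaptation uses at most $(4H+1)r$ subgradients, which gives the stated count. All the remaining counts are fixed in advance. We may assume (6.4), at the price of an error $e^{-\ell}$.

(1) Consider a trial which uses an exact draw from $\rho_1$ and the exact value of $F$. The accepted point has sub-probability law

$$Z_F^{-1}\,1_P\,e^{-\max(F,\Phi)}\mu_0 .$$

This is at most $\mu/Z_F$, with equality on $K'$. Its total mass $\alpha$ therefore satisfies

$$1-2e^{-\ell}\le\alpha Z_F\le1. \tag{6.8}$$

Hence $\alpha\ge1/3$, and an accepted point is within $2e^{-\ell}$ of $\mu$ in total variation. All $\lceil3\ell\rceil$ exact trials fail with probability at most $e^{-\ell}$.

By Lemma 6.12 with $\delta=e^{-\ell}$, each implemented trial can be coupled to an exact one with error at most $2e^{-\ell}$. The total error is at most $(6\ell+6)e^{-\ell}\le\varepsilon$.

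(2) By (6.8), $\log(\alpha Z_F)$ is within $4e^{-\ell}\le\varepsilon/25$ of $\log Z$. This statement is unaffected by undoing the normalization $Z=1$. Differentiating $\log\mathbb E_\nu e^{-\theta F_0}$ in $\theta$ gives

$$\log Z_F=\log\mu_0(P)-\varphi-\int_0^1\mathbb E_{\rho_\theta}F_0\,d\theta .$$

The weight $e^{-\theta F_0}$ decreases with $F_0$, so $\mathbb E_{\rho_\theta}F_0^2\le\mathbb E_\nu F_0^2$. This is at most $N^C$, by (6.2) and the Poincaré inequality for $\nu$.

Estimate the integral by averaging $F_0(u)$, with $\theta$ uniform on $[0,1]$ and $u\sim\rho_\theta$. Estimate $\alpha$ from repeated trials. By Chebyshev's inequality, $n'=(N/\varepsilon)^C$ exact draws determine the integral and $\log\alpha$, each to within $\varepsilon/3$, with probability at least $9/10$. Replace the exact draws by those of Lemma 6.12, with $\delta=\varepsilon/(100n')$. $\square$

### 6.5 Effective Dimension and Mutual Information

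*Proof of Theorem 6.3.* Write $V(t)=|t|^q$. Constants in this proof depend only on $q$.

(a) Use the coordinates $\xi_i$, with posterior means $m_i$. Integration by parts under the posterior gives

$$T=d_u-\sum_i\mathbb E_\mu\bigl[(\xi_i-m_i)V'(\xi_i)\bigr].$$

Averaging the posterior over $y$ gives the prior, under which $\mathbb E[\xi_iV'(\xi_i)]=1$. Hence

$$\mathbb E\,T=\mathbb E\sum_i m_i\,\mathbb E_\mu V'(\xi_i).$$

Let $D_i$ be the relative entropy of the posterior law of $\xi_i$ to its prior law. The prior is a product, so $\sum_iD_i\le D$. It suffices to show that

$$|m_i|\,|\mathbb E_\mu V'(\xi_i)|\le C_qD_i. \tag{6.9}$$

Suppose that $D_i\le1$. Under the prior, $\xi_i$ and $V'(\xi_i)$ are centred and have exponential moments near zero. Apply the entropy inequality to small multiples of $\pm\sqrt{D_i}\,\xi_i$ and $\pm\sqrt{D_i}\,V'(\xi_i)$. It bounds each factor in (6.9) by $C_q\sqrt{D_i}$.

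Suppose that $D_i>1$. By Hölder's inequality, the left side of (6.9) is at most $q\,\mathbb E_\mu|\xi_i|^q$. The entropy inequality, applied to $|\xi_i|^q/2$, bounds this by $2q(D_i+C_q)$. This proves (6.9).

(b) We use a decoupling argument of the kind found in [31, 34]. Rescale so that $\sigma=1$, and write $p(y|u)$ for the density of the data. Given $(u,y)$, let $u'$ be a fresh draw from the posterior for $y$. Then

$$\mathbb E\,T=\mathbb E\langle\nabla\Phi(u;y),u-u'\rangle .$$

The conditional mutual information between $y$ and $u'$ satisfies

$$\mathcal I(y;u'\,|\,u)=\mathcal I(y;u')-\mathcal I(u;u')\le\mathcal I.$$

The entropy inequality, applied conditionally on $(u,u')$, therefore gives

$$\mathbb E\,\psi\le\mathcal I+\mathbb E\log\int e^{\psi(u,u',y)}p(y|u)\,dy \tag{6.10}$$

for integrable $\psi$. The two choices of $\psi$ below are integrable, since $u$, $u'$ and $y$ have all moments.

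Let $\pi$ be the density of $\eta_1$, and put

$$\Delta=\mathcal G(u'-u),\qquad \omega_1(t)=-\log\int\sqrt{\pi(x)\pi(x-t)}\,dx,\qquad \omega_2(t)=\log\mathbb E\,e^{tV'(\eta_1)}.$$

First take $\psi=\frac12(\Phi(u;y)-\Phi(u';y))$. It has mean zero because $u$ and $u'$ are exchangeable given $y$. Then (6.10) gives

$$\mathbb E\sum_j\omega_1(\Delta_j)\le\mathcal I.$$

Next take $\psi=\langle\nabla\Phi(u;y),u-u'\rangle=\sum_j\Delta_jV'(\eta_j)$. Then (6.10) gives

$$\mathbb E\,T\le\mathcal I+\mathbb E\sum_j\omega_2(\Delta_j).$$

It remains to check that $\omega_2\le C_q\omega_1$. Both functions are continuous, and $\omega_1>0$ away from zero, so only small and large $t$ need attention.

Near zero, $\omega_2(t)=O(t^2)$. The total variation distance between $\pi$ and its shift by $t$ is $\mathbb P(|\eta_1|\le|t|/2)$, and $\omega_1(t)$ is at least half its square. So $\omega_1(t)\ge t^2/C_q$ there.

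For large $|t|$, Young's inequality gives $\omega_2(t)\le C_q|t|^q$. The inequality

$$|x|^q+|x-t|^q\ge\tfrac12|x|^q+\tfrac12|t/2|^q$$

gives $\omega_1(t)\ge|t|^q/C_q$. $\square$

### 6.6 Sieve Priors

*Proof of Theorem 6.5.* Let

$$\Phi_j(u)=d^2\Bigl(\Bigl|1-\sum_iu_i\Bigr|+\max_{i\ne j}|u_i|\Bigr).$$

This equals $\|u-e_j\|_j$ for a norm $\|\cdot\|_j$, where $e_j$ is the $j$th coordinate vector.

Restricting to the event that only mode $j$ is active shows that $Z\ge d^{-3}/C$. Hence

$$D+\mathbb E_\mu\Phi_j=\log(1/Z)\le C\log d.$$

Any subgradient $g$ at $u$ satisfies $\langle g,u-m\rangle\le\|u-m\|_j\le\Phi_j(u)+\Phi_j(m)$. By Jensen's inequality, $T\le2\,\mathbb E_\mu\Phi_j$. This proves (1).

We also have $\|u-e_j\|_\infty\le\Phi_j(u)/d$. So for large $d$ the posterior gives mass at least $9/10$ to

$$U_j=\{u:\|u-e_j\|_\infty<1/2\}.$$

These sets are disjoint.

Define $\Phi_0$ like $\Phi_j$, but with the maximum taken over all $i$. For a query $u$, let $i(u)$ be the least index maximizing $|u_i|$. If $j\ne i(u)$, then $\Phi_j(u)=\Phi_0(u)$, and

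$$d^2\Bigl(\operatorname{sgn}\Bigl(\sum_iu_i-1\Bigr)(1,\dots,1)+\operatorname{sgn}(u_{i(u)})\,e_{i(u)}\Bigr)$$

is a subgradient of both. We choose this subgradient.

Fix the algorithm's random choices and run it on $\Phi_0$. It meets at most $d/4$ indices $i(u)$, and for every other $j$ its run on $\Phi_j$ is identical. The output of this run lies in at most one $U_j$.

Average over $j$ and over the random choices. For some $j$, the run on $\Phi_j$ ends in $U_j$ with probability at most $1/4+1/d$. The error for this $j$ is at least $9/10-1/4-1/d>1/2$. $\square$

## 7. Conclusions

With cost measured in likelihood evaluations, and exact computation with the prior allowed, we have proved the following.

- For any log-concave prior and any convex potential of polynomial growth, the posterior can be sampled at a cost polynomial in $\log(1/\varepsilon)$ and in given bounds on $\kappa$, $D$ and $T$. The evidence can be estimated at a cost polynomial in these bounds and $1/\varepsilon$.
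- In this setting, a number of subgradients nearly linear in $D$ is enough to adapt the prior to the data. The rest of the method uses function values only.
- For Besov priors, or for linear observations in exponential-power noise, the mutual information controls both $D$ and $T$ on average over data drawn from the model.
- For sieve priors the cost can be exponential in $D+T$, even with a convex potential.

Several questions remain. The best exponent in Theorem 6.2 is unknown. We do not know whether a bound in terms of $\kappa$ and the mutual information holds when neither condition of Theorem 6.3 is met. Finally, the nonlinear examples of [13], such as groundwater flow and image registration, do not in general have convex potentials and lie outside these results.
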